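# Flat Limits of Determinantal Point Processes on the Line: Gap Formulas, Hidden Labels and Catalan Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barthelmé, Tremblay, Usevich and Amblard showed that L-ensembles on the real line have one universal flat limit for each smoothness order $r$ of the kernel. For $r=1$, the limiting probability of a set is proportional to the product of the gaps between its consecutive points. They suggested that similar expressions exist for $r>1$. We determine how far this suggestion can be taken.

For every finite $r$, the limit is given by a product of explicit non-negative matrices, one per gap, whose size is the Catalan number $C_r=1,2,5,14,\dots$ It is therefore a hidden Markov chain with $C_r$ labels. This number is optimal once the sample and the ground set are large enough, even among chains that remember any fixed number of previous points. On equispaced ground sets with at least $2m$ points, every such chain with fewer labels is at total variation distance $1-O(e^{-cm})$ from the limit of size $m$.

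Catalan numbers also govern ordinary kernels. For a continuous real stationary kernel on the line that vanishes at infinity, the smallest matrix product formula for its determinants, if there is one, has Catalan size. In dimension two or more, the finitely smooth flat limits admit no such formula of any size.

## Introduction

An L-ensemble selects a subset $X$ of a finite ground set with probability proportional to a kernel determinant $\det[\kappa(x,y)]_{x,y\in X}$. In general this determinant couples every point with every other. The exponential kernel on the line is a classical exception, because its determinant factorises over the gaps between neighbours. This gives Macchi's determinantal renewal process [13]. Soshnikov [14, Section 2.4] proved that it is the only stationary determinantal point process (DPP) with a Hermitian kernel and independent, identically distributed gaps.

Building on [3], Barthelmé, Tremblay, Usevich and Amblard [1, 2] studied L-ensembles whose length-scale tends to infinity. On the line, this *flat limit* depends only on the smoothness order $r$ of the kernel. Write $x_1<\dots<x_m$ for the points of $X$ and $\delta_i=x_{i+1}-x_i$ for its gaps. For $r=1$ they found

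$$\mathbf P(\mathcal X_\star=X)\propto\delta_1\delta_2\cdots\delta_{m-1}.$$

For finite $r>1$ they obtained a saddle-point determinant. They speculated in [1, Section 4.2] that it too has an expression of this local kind, and reported that they had not found one.

We show that a scalar expression does not exist, but that a matrix expression does. For $r=2$ it reads

$$\mathbf P(\mathcal X_\star=X)\propto\Big(\prod_{i=1}^{m-1}\delta_i^2\Big)\left[\begin{pmatrix}\delta_1/3&1\\ \delta_1^2/12&\delta_1/3\end{pmatrix}\cdots\begin{pmatrix}\delta_{m-1}/3&1\\ \delta_{m-1}^2/12&\delta_{m-1}/3\end{pmatrix}\right]_{1,2}.\tag{1}$$

One might expect matrices of size $r$ in general, since the associated Gaussian process has an $r$-dimensional state [16]. The correct size is the Catalan number

$$C_r=\frac1{r+1}\binom{2r}{r}\sim\frac{4^r}{\sqrt\pi\,r^{3/2}}.$$

### Contributions

Our results are the following.

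- **An explicit formula** (Theorem 3.2). For each finite $r$, the univariate flat limit is given by a product of $C_r\times C_r$ matrices, one per gap. Their entries are monomials with non-negative coefficients.
- **A matching lower bound** (Theorem 4.2). Consider chains that draw the points from left to right, remembering the last $k$ points and a hidden label. If $m\ge4r+k$ and the ground set has at least $m+16r^2$ points, then exactly $C_r$ labels are needed to produce the limit of size $m$. Remembering more points does not save a single label.
- **A lower bound for approximation** (Theorem 4.4). Fix $r\ge2$ and $k$. On an equispaced ground set with at least $2m$ points, a chain with fewer than $C_r$ labels is exponentially close, in $m$, to being singular to the limit.
- **A classification of kernels** (Theorem 5.1). Let $f(|x-y|)$ be a real continuous kernel on the line that vanishes at infinity, and let $\nu$ be the rank of $f(t+t')$. The smallest matrix product formula for its determinants has size $C_\nu$, and there is none if $\nu=\infty$. Among such kernels of smoothness order $r$, the minimum is $C_r$, and the Matérn kernels attain it (Corollary 5.3).
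- **An obstruction in higher dimension** (Theorem 6.1). For $d\ge2$ no formula of finite size exists for the finitely smooth limits, even when $r=1$.

The closest earlier results concern the case of one label. Besides [1, 13, 14], Lyons and Steif [12] studied stationary DPPs on $\mathbb Z$ that regenerate at runs of occupied sites. Borodin [5] showed that Markov renewal processes are determinantal when the labels are observed, with kernels that are usually not symmetric. We know of no earlier determination of the number of hidden labels for these processes when $r>1$.

Several of our tools are classical. Bounding hidden states by a matrix rank goes back to Gilbert [10]. Reducing a semiseparable determinant to a transfer matrix is the Jost–Pais method; see [9]. Compound matrices are standard in total positivity [11], and here they would give a formula of size $\binom{2r-2}{r-1}$. What we add is the reduction to $C_r$ without loss of positivity, and the proof that no further reduction is possible.

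### Practical implications

For small $r$, the flat limit can be sampled by the usual recursions for hidden Markov chains, with no eigendecomposition. The lower bounds show that this approach cannot scale with the smoothness. They also give a precise form to the observation in [1] that repulsion becomes less local as $r$ grows: each additional order of smoothness asymptotically multiplies the number of labels by four. These are bounds on finite-state descriptions, not on the running time of general algorithms.

### Structure of the paper

Section 1 gives definitions and background. Section 2 writes the determinants as products of operators on an exterior power. Section 3 derives the explicit formula, and Section 4 the lower bounds. Section 5 treats kernels at a finite length-scale, and Section 6 the multivariate case. Two longer proofs are in the appendices.

## 1. Definitions and background

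Finite subsets of $\mathbb R$ are always listed in increasing order. We write $A<B$ when every point of $A$ is smaller than every point of $B$. The *rank* of a function of two arguments is the supremum of the ranks of its finite submatrices.

### 1.1. Kernels and the univariate flat limit

Let $\kappa_\varepsilon(x,y)=f(\varepsilon|x-y|)$ be a positive definite kernel, with $f(t)=\sum_jf_jt^j$ near $0$. Its *smoothness order* is the least $r$ such that $f_{2r-1}\ne0$, and is infinite if there is none. For finite $r$ and $X=\{x_1,\dots,x_m\}$, put

$$\mathbf G_X=\left[\frac{(-1)^r|x_i-x_j|^{2r-1}}{2\,(2r-1)!}\right]_{i,j},\qquad \mathbf V_X=\left[\frac{x_i^a}{a!}\right]_{i,\ 0\le a<r},$$

$$P_r(X)=\det\begin{pmatrix}\mathbf G_X&\mathbf V_X\\-\mathbf V_X^\top&\mathbf 0\end{pmatrix}.$$

The kernel of $\mathbf G$ is a fundamental solution of $(-1)^r\,d^{2r}/dx^{2r}$. Hence, whenever $\mathbf V_X^\top c=0$,

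$$c^\top\mathbf G_Xc=\frac1{2\pi}\int_{\mathbb R}\Big|\sum_jc_je^{\mathrm i\theta x_j}\Big|^2\theta^{-2r}\,d\theta;\tag{2}$$

see [17, Chapter 8]. It follows that $P_r(X)>0$ if $|X|\ge r$, while $P_r(X)=0$ if $|X|<r$.

Let $\Omega\subset\mathbb R$ be a finite ground set and let $r\le m\le|\Omega|$. Throughout, $\mathcal X_\star$ is the random $m$-subset of $\Omega$ with

$$\mathbf P(\mathcal X_\star=X)\propto P_r(X).$$

This is the limit, as $\varepsilon\to0$, of the fixed-size L-ensembles of smoothness order $r$ found in [1, Section 4.2].

### 1.2. Gap formulas and hidden labels

**Definition 1.1.** Let $P$ be a function on the non-empty finite subsets of $\mathbb R$. A *gap formula of size $s$* for $P$ consists of vectors $\mathbf a,\mathbf b\in\mathbb R^s$ and real $s\times s$ matrices $\mathbf T(\delta)$, $\delta>0$, such that

$$P(X)=\mathbf a^\top\mathbf T(\delta_1)\cdots\mathbf T(\delta_{m-1})\,\mathbf b\qquad\text{for all }X.$$

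It is *non-negative* if all these entries are non-negative. No regularity in $\delta$ is required.

**Definition 1.2.** A random $m$-subset $\{x_1<\dots<x_m\}$ of $\Omega$ is an *$(s,k)$-chain* if one can attach random labels $\sigma_1,\dots,\sigma_m\in\{1,\dots,s\}$ with the following property. Given $(x_j,\sigma_j)_{j\le i}$, the law of $(x_{i+1},\sigma_{i+1})$ depends only on $i$, on $\sigma_i$, and on the last $k$ of the points $x_1,\dots,x_i$.

The transitions may depend arbitrarily on $\Omega$ and $m$. Suppose $P$ has a non-negative gap formula of size $s$. Then a law on $m$-subsets proportional to $P$ is an $(s,1)$-chain. Indeed, the weights $\mathbf a_{\sigma_1}\prod_i\mathbf T(\delta_i)_{\sigma_i\sigma_{i+1}}\mathbf b_{\sigma_m}$ make $(x_i,\sigma_i)_i$ a Markov chain.

**Lemma 1.3.** *Fix a non-empty finite set $Y$, and let $A,B$ range over finite sets with $A<Y<B$.*

1. *If $P$ has a gap formula of size $s$, then $(A,B)\mapsto P(A\cup Y\cup B)$ has rank at most $s$.*
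2. *Let $\mathcal X$ be an $(s,k)$-chain, let $|Y|\ge k$, and let $\max Y<z\le\infty$. When $|A|$ is fixed, the function $(A,B)\mapsto\mathbf P(\mathcal X\cap(-\infty,z]=A\cup Y\cup B)$ has rank at most $s$.*

*Proof.* For 1, split the matrix product at $\max Y$. For 2, let $i=|A|+|Y|$; we may assume $i\le m$. The probability is a sum, over the $s$ values of $\sigma_i$, of a product of two factors. The first is the probability that the first $i$ points form $A\cup Y$ and that $\sigma_i$ takes this value. The second is the conditional probability that the later points not exceeding $z$ form $B$. It does not depend on $A$, because the last $k$ points lie in $Y$. ∎

### 1.3. Some symplectic linear algebra

Let $\mathcal H$ be a real space of dimension $2\nu$ with a symplectic form $\omega$. Its Lie algebra $\mathfrak g=\mathfrak{sp}(\mathcal H)$ is spanned by the maps

$$S(a,b):u\mapsto\omega(u,a)\,b+\omega(u,b)\,a.$$

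Elements of $\mathfrak g$ act on $\Lambda^\nu\mathcal H$ as derivations, and we use the same symbol for this action.

A *Lagrangian vector* is the exterior product of a basis of a Lagrangian subspace. Together with $0$, these vectors form a closed cone. They belong to the kernel $W\subset\Lambda^\nu\mathcal H$ of contraction with $\omega$. We use the classical fact [8, §17.2] that **$W$ is an irreducible $\mathfrak g$-module**, of dimension

$$\binom{2\nu}{\nu}-\binom{2\nu}{\nu-2}=C_{\nu+1}.$$

Fix a volume element and define a pairing by $w'\wedge w=\langle w',w\rangle\,\mathrm{vol}$. Elements of $\mathfrak g$ have trace zero, so they are skew for this pairing. Two transverse Lagrangian subspaces have non-zero pairing. By irreducibility, the pairing is therefore non-degenerate on $W$.

For a space $\mathcal A$ of operators, $\mathcal A^j$ denotes the span of products of exactly $j$ of its elements.

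**Lemma 1.4.**

1. *If $w$ is a Lagrangian vector, then $\mathfrak g^\nu w=W$.*
2. *If $\xi\ne0$, then $S(\xi,\xi)$ has rank $C_\nu$ on $W$.*

*Proof.* 1. Let $F$ be the subspace represented by $w$, and let $F'$ be a Lagrangian complement. Then $\mathfrak g=\mathfrak n\oplus\mathfrak p$, where $\mathfrak p$ stabilises $F$ and $\mathfrak n$ is spanned by the $S(a,b)$ with $a,b\in F'$. The subalgebra $\mathfrak p$ acts on $w$ by scalars. Irreducibility and the Poincaré–Birkhoff–Witt theorem give $W=\sum_{j\ge0}\mathfrak n^jw$.

Each element of $\mathfrak n$ replaces a factor in $F$ by a factor in $F'$, so only $j\le\nu$ contributes. The map equal to $1$ on $F$ and $-1$ on $F'$ lies in $\mathfrak g$ and sends $w$ to $\nu w$. Hence $\mathfrak n^jw\subset\mathfrak g^\nu w$ for every $j\le\nu$.

2. Choose $\eta$ with $\omega(\eta,\xi)=1$, and let $\mathcal H'$ be the symplectic orthogonal of $\operatorname{span}(\xi,\eta)$. Grade the exterior algebra by the number of factors $\xi$ minus the number of factors $\eta$. Contraction preserves this grading, so $W$ is graded. Its part of degree $-1$ is $\eta\wedge W'$, where $W'\subset\Lambda^{\nu-1}\mathcal H'$ is the kernel of contraction. The operator $S(\xi,\xi)$ kills degrees $0$ and $1$, and sends $\eta\wedge\beta$ to $2\,\xi\wedge\beta$. Its rank on $W$ is therefore $\dim W'=C_\nu$. ∎

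## 2. Determinants as products of operators

Let $h$ be a non-zero odd real-analytic function whose translates $\xi_t=h(\cdot-t)$ span a finite-dimensional space $\mathcal H$. For $u=\sum_ia_i\xi_{t_i}$ and $u'=\sum_jb_j\xi_{t'_j}$, put

$$\omega(u,u')=\sum_jb_j\,u(t'_j)=-\sum_ia_i\,u'(t_i).$$

The two expressions agree because $h$ is odd. So $\omega$ is well defined, antisymmetric and translation invariant. It is non-degenerate because $\omega(u,\xi_t)=u(t)$. We write $\dim\mathcal H=2\nu$.

Let $D$ be differentiation. Then $e^{tD}$ is translation, and $D\in\mathfrak g$. Define

$$E_tu=-u(t)\,\xi_t,\qquad E=E_0.$$

Thus $E_t=-\tfrac12S(\xi_t,\xi_t)\in\mathfrak g$ and $E_t=e^{-tD}Ee^{tD}$. On $\Lambda^\nu\mathcal H$ we set

$$E_X=E_{x_m}\cdots E_{x_1},\qquad E_\varnothing=I.$$

The map $I+cE_t$ is symplectic on $\mathcal H$. Since $E_t$ has rank one on $\mathcal H$, its $\nu$-th exterior power is the operator $I+cE_t$ on $\Lambda^\nu\mathcal H$. This operator therefore preserves Lagrangian vectors. Dividing by $c$ and letting $c\to\infty$, we see that $E_t$ sends a Lagrangian vector to a Lagrangian vector or to zero.

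**Lemma 2.1.** *Let $v=u_1\wedge\dots\wedge u_\nu$ with $u_b\in\mathcal H$, and let $\phi=\phi_1\wedge\dots\wedge\phi_\nu$ with $\phi_a\in\mathcal H^*$. Put $\mathbf R_{ij}=h(x_i-x_j)$ for $i>j$, and $\mathbf R_{ij}=0$ otherwise. Then*

$$\phi(E_Xv)=\det\begin{pmatrix}\mathbf R&[u_b(x_i)]_{i,b}\\ [\phi_a(\xi_{x_j})]_{a,j}&[\phi_a(u_b)]_{a,b}\end{pmatrix}.$$

*Proof.* For $c\ne0$, let $M=(I+cE_{x_m})\cdots(I+cE_{x_1})$. Applying the factors in turn gives $Mu=u-\sum_jz_j\xi_{x_j}$, where

$$(c^{-1}\mathbf I+\mathbf R)\,z=[u(x_i)]_i.$$

Since $\det(c^{-1}\mathbf I+\mathbf R)=c^{-m}$, the Schur complement formula yields

$$\det[\phi_a(Mu_b)]=c^m\det\begin{pmatrix}c^{-1}\mathbf I+\mathbf R&[u_b(x_i)]\\ [\phi_a(\xi_{x_j})]&[\phi_a(u_b)]\end{pmatrix}.$$

The left side equals $\phi\big((I+cE_{x_m})\cdots(I+cE_{x_1})v\big)$. Compare the coefficients of $c^m$. ∎

For the flat limit we take

$$h(t)=\frac{(-1)^rt^{2r-1}}{(2r-1)!}.\tag{3}$$

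Then $\nu=r$, and $\mathcal H$ has the basis $e_j=x^j/j!$, $0\le j<2r$.

**Proposition 2.2.** *Let $h$ be as in (3). Put $v=e_0\wedge\dots\wedge e_{r-1}$, and let $\phi$ be the coefficient of $e_r\wedge\dots\wedge e_{2r-1}$. Then $v$ is a Lagrangian vector, $\phi=\langle v',\cdot\rangle$ for a Lagrangian vector $v'$, and*

$$P_r(X)=\phi(E_Xv).$$

*Proof.* We have $e_k=\pm D^{2r-1-k}\xi_0$, and $D$ is skew for $\omega$. Hence $\omega(e_j,e_k)=\pm(D^{2r-1-k}e_j)(0)$, which vanishes for $j,k<r$. So $v$ is Lagrangian, and $v'$ can be taken to be a multiple of $v$.

Apply Lemma 2.1 with $u_b=e_b$ and $\phi_a=(-1)^{r+a+1}e^*_{2r-1-a}$, for $0\le a,b<r$. The product of these signs is $(-1)^{r(r-1)/2}$, which cancels the sign of reversing the order. Thus $\phi_0\wedge\dots\wedge\phi_{r-1}=\phi$. We also have $\phi_a(\xi_t)=-t^a/a!$ and $\phi_a(u_b)=0$. Therefore

$$\phi(E_Xv)=\det\begin{pmatrix}\mathbf R&\mathbf V_X\\-\mathbf V_X^\top&\mathbf 0\end{pmatrix},\qquad\mathbf R=\mathbf G_X+\tfrac12[h(x_i-x_j)]_{i,j}.$$

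Every monomial of $h(x-y)$ has degree less than $r$ in $x$ or in $y$. So $\mathbf R-\mathbf G_X$ has the form $\mathbf V_X\mathbf A^\top+\mathbf B\mathbf V_X^\top$. Row and column operations remove it from the determinant. ∎

## 3. An explicit formula for the flat limit

### 3.1. Diagrams and moves

**Definition 3.1.** A *diagram* on a row of sites is a family of non-crossing arcs, each joining two sites, together with a letter $\mathsf L$ or $\mathsf H$ at every remaining site. No site is an end of two arcs. Letters may lie under arcs.

By Touchard's identity [15], the number of diagrams on $r-1$ sites is

$$\sum_j\binom{r-1}{2j}C_j\,2^{r-1-2j}=C_r.$$

These diagrams will be the labels. To define the transitions, consider diagrams on the $r$ sites $0,\dots,r-1$. There are five kinds of *moves*. The first four act on two adjacent sites, read from left to right.

1. An arc end followed by $\mathsf L$: the two exchange places.
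2. $\mathsf H$ followed by an arc end: the two exchange places.
3. $\mathsf{HL}$: the letters are replaced by an arc joining the two sites.
4. Two arc ends: they are replaced by $\mathsf{LH}$. If they belong to the same arc, this move is counted twice. Otherwise, the two other ends are joined by an arc.
5. $\mathsf H$ at the last site: it becomes $\mathsf L$.

Moves preserve the non-crossing condition. Give weight $j$ to an $\mathsf L$ at site $j$, weight $2r-1-j$ to an $\mathsf H$ at site $j$, and weight $2r-1$ to an arc. Every move lowers the total weight by one.

Let $\sigma,\tau$ be diagrams on the sites $1,\dots,r-1$. Write $\mathsf H\sigma$ and $\mathsf L\tau$ for their extensions to site $0$. Let $N_{\sigma\tau}$ be the number of sequences of moves from $\mathsf H\sigma$ to $\mathsf L\tau$. All these sequences have the same length $\Delta_{\sigma\tau}$, the difference of the weights. Define

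$$\mathbf T_r(\delta)_{\sigma\tau}=N_{\sigma\tau}\,\frac{\delta^{\Delta_{\sigma\tau}}}{\Delta_{\sigma\tau}!},$$

with the entry equal to zero when there is no such sequence.

### 3.2. The formula

**Theorem 3.2.** *For every $r\ge1$ and every non-empty finite $X\subset\mathbb R$,*

$$P_r(X)=\big[\mathbf T_r(\delta_1)\cdots\mathbf T_r(\delta_{m-1})\big]_{\mathsf L\cdots\mathsf L,\ \mathsf H\cdots\mathsf H}.$$

*In particular, $P_r$ has a non-negative gap formula of size $C_r$, and $\mathcal X_\star$ is a $(C_r,1)$-chain on every ground set.*

*Proof.* In Proposition 2.2 we have $Dv=0$ and $\phi\circ D=0$. Hence

$$P_r(X)=\phi\big(Ee^{\delta_{m-1}D}E\cdots e^{\delta_1D}E\,v\big).\tag{4}$$

For an $r$-subset $J$ of $\{0,\dots,2r-1\}$, let $e_J$ be the exterior product of the $e_j$, $j\in J$, in increasing order. Since $De_j=e_{j-1}$, the vector $De_J$ is the sum over all ways of replacing some $j\in J$, $j\geq 1$, by $j-1\notin J$.

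Next, $Ee_0=(-1)^{r-1}e_{2r-1}$ and $Ee_j=0$ for $j>0$. Moving $e_{2r-1}$ past the other $r-1$ factors cancels the sign. So $E$ replaces $0$ by $2r-1$ with coefficient $+1$, and gives zero when this is impossible.

Assign the indices $j$ and $2r-1-j$ to site $j$. Encode $J$ by a word with one symbol per site:

- $\mathsf L$ if $J$ contains only the lower index of the site;
- $\mathsf H$ if it contains only the higher one;
- $\bullet$ if it contains both, and $\circ$ if it contains neither.

The replacement $r\to r-1$ turns $\mathsf H$ into $\mathsf L$ at the last site. All other replacements involve two adjacent sites, and their complete list is

$$\circ\mathsf L\to\mathsf L\circ,\qquad\bullet\mathsf L\to\mathsf L\bullet,\qquad\mathsf H\circ\to\circ\mathsf H,\qquad\mathsf H\bullet\to\bullet\mathsf H,$$

$$\mathsf{HL}\to\bullet\circ+\circ\bullet,\qquad\bullet\circ\to\mathsf{LH},\qquad\circ\bullet\to\mathsf{LH}.$$

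For a diagram $\rho$ on $r$ sites, let $b_\rho$ be the sum of the vectors $e_J$ obtained by writing $\bullet$ at one end of each arc and $\circ$ at the other, in all possible ways. We claim that

$$Db_\rho=\sum_{\text{moves }\rho\to\rho'}b_{\rho'}.\tag{5}$$

Moves 1, 2, 3 and 5 can be read directly from the list. For move 4, suppose first that the adjacent ends belong to one arc. Both fillings of this arc give $\mathsf{LH}$, which accounts for the factor two. If they belong to different arcs, only the fillings with opposite symbols at the adjacent ends contribute. The two other ends then also carry opposite symbols, and each of the two possibilities occurs once. This is the filling rule for an arc joining them, so (5) holds.

Moreover, $Eb_{\mathsf L\tau}=b_{\mathsf H\tau}$, and $Eb_\rho=0$ if site $0$ of $\rho$ does not carry $\mathsf L$. Expanding the exponential gives

$$Ee^{\delta D}b_{\mathsf H\sigma}=\sum_\tau\mathbf T_r(\delta)_{\sigma\tau}\,b_{\mathsf H\tau}.$$

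Finally, $Ev=b_{\mathsf{HL}\cdots\mathsf L}$. The value $\phi(b_{\mathsf H\tau})$ is $1$ for $\tau=\mathsf H\cdots\mathsf H$ and $0$ otherwise. Substituting in (4) proves the formula. ∎

**Remark 3.3.** Positive bases of fundamental symplectic modules were constructed by Donnelly [7]. Related diagrams and canonical bases of the exterior algebra appear in Bodish and Tubbenhauer [4], and move 4 is the Temperley–Lieb rule with loop weight two. We do not claim these combinatorial devices as new. Their role here is to make $D$ and $E$ non-negative simultaneously.

**Example.** For $r=1$ we recover $\mathbf T_1(\delta)=\delta$. For $r=2$ all four numbers $N_{\sigma\tau}$ equal $2$, which gives (1). For $r=3$, order the labels as $\mathsf{LL}$, $\mathsf{LH}$, the arc, $\mathsf{HL}$, $\mathsf{HH}$. Then

$$\mathbf T_3(\delta)_{ij}=N_{ij}\frac{\delta^{5+i-j}}{(5+i-j)!},\qquad N=\begin{pmatrix}6&6&3&2&0\\16&16&8&6&2\\42&42&21&16&6\\42&42&21&16&6\\42&42&21&16&6\end{pmatrix}.$$

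For three points this gives $\tfrac14\delta_1^2\delta_2^2(\delta_1+\delta_2)^2$, which is $(\det\mathbf V_X)^2$, as it must be.

**Remark 3.4.** The varying-size limits at the critical scaling in [1, Section 6.1] have weights $\gamma^{|X|}P_r(X)$ for a constant $\gamma$. The same matrices therefore describe them.

## 4. Lower bounds in the flat limit

### 4.1. A rank computation

We return to the general function $h$ of Section 2, which will be needed in Section 5. Put $\ell_\nu=2\nu(4\nu-1)$.

**Theorem 4.1.** *Let $w,w'$ be Lagrangian vectors. Let $Y$ be a non-empty finite set, none of whose gaps is a zero of $h$. Let $\Omega_-<Y<\Omega_+$, where $\Omega_\pm$ are non-empty open intervals. If $h$ is given by (3), they may instead be any sets of at least $\ell_\nu$ points. Then the function*

$$(A,B)\mapsto\langle w',E_{A\cup Y\cup B}\,w\rangle,\qquad A\subset\Omega_-,\quad B\subset\Omega_+,\quad|A|=|B|=2\nu,$$

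*has rank exactly $C_\nu$.*

*Proof.* We show that the points on each side generate all of $W$, and then compute the rank of $E_Y$.

*Step 1: two points generate the Lie algebra.* Let $\mathcal E=\operatorname{span}\{E_t:t\in\mathbb R\}$. A direct calculation on $\mathcal H$ gives

$$[E_t,E_{t'}]=h(t-t')\,S(\xi_t,\xi_{t'}).$$

The pairs with $h(t-t')\ne0$ are dense, and the $\xi_t$ span $\mathcal H$. These commutators therefore span $\mathfrak g$. As operators on $W$, we obtain $\mathfrak g\subset\mathcal E^2$. Lemma 1.4 now gives

$$\mathcal E^{2\nu}w=\mathcal E^{2\nu}w'=W.$$

*Step 2: ordered points suffice.* By analyticity, the $E_t$ with $t$ in any open interval span $\mathcal E$. In the case (3), $E_t$ is a polynomial in $t$ of degree at most $4\nu-2$, so any $4\nu-1$ values of $t$ suffice.

In either case $\Omega_-$ contains subsets $J_1<\dots<J_{2\nu}$, each of which spans $\mathcal E$ in this sense. Take one point of $A$ from each $J_i$. By multilinearity, the resulting vectors $E_Aw$ span $\mathcal E^{2\nu}w=W$. In the same way, the vectors $E_{b_1}\cdots E_{b_{2\nu}}w'$ with $B=\{b_1<\dots<b_{2\nu}\}\subset\Omega_+$ span $W$.

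Each $E_t$ is skew for the pairing, so

$$\langle w',E_{A\cup Y\cup B}\,w\rangle=\langle E_{b_1}\cdots E_{b_{2\nu}}w',\ E_YE_Aw\rangle.$$

The pairing is non-degenerate on $W$. The rank in question is therefore the rank of $E_Y$ on $W$.

*Step 3: further points do not lower the rank.* On the exterior algebra, let $\mathsf x_t$ be multiplication by $\xi_t$. Let $\iota_t$ be the interior product with evaluation at $t$. Then

$$E_t=-\mathsf x_t\iota_t,\qquad\iota_{t'}\mathsf x_t+\mathsf x_t\iota_{t'}=h(t'-t).$$

Since $h(0)=0$, the operators $\iota_t$ and $\mathsf x_t$ anticommute. Hence $\mathsf x_t\iota_t\mathsf x_{t'}\mathsf x_t=0$. Using also $\iota_t^2=0$, we find

$$E_tE_{t'}E_t=-h(t'-t)\,\mathsf x_t\iota_t\mathsf x_{t'}\iota_t=-h(t'-t)^2E_t.$$

So $E_{t'}$ is injective on the image of $E_t$ whenever $h(t'-t)\ne0$. Applying this to consecutive points of $Y$ shows that $E_Y$ has the same rank on $W$ as $E_{\min Y}$. By Lemma 1.4, this rank is $C_\nu$. ∎

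### 4.2. Exact representations

**Theorem 4.2.** *Let $r,k\ge1$.*

1. *The smallest size of a gap formula for $P_r$ is $C_r$.*
2. *Let $m\ge4r+k$, and let $\Omega\subset\mathbb R$ be any finite set with $|\Omega|\ge m+16r^2$. Then $\mathcal X_\star$ is an $(s,k)$-chain if and only if $s\ge C_r$.*

*Proof.* The upper bounds are Theorem 3.2. The lower bound in 1 follows from Proposition 2.2, Theorem 4.1 with $Y=\{0\}$, and Lemma 1.3.

For 2, note that $(m-4r)+2\ell_r\le m+16r^2$. We can therefore choose $\Omega_-<Y<\Omega_+$ inside $\Omega$ with $|\Omega_\pm|=\ell_r$ and $|Y|=m-4r\ge k$. By Theorem 4.1, the matrix $[\mathbf P(\mathcal X_\star=A\cup Y\cup B)]$, indexed by the $2r$-subsets of $\Omega_\pm$, has rank $C_r$. Apply Lemma 1.3 with $z=\infty$. ∎

**Corollary 4.3.** *Let $r\ge2$, and let $k,m,\Omega$ be as in Theorem 4.2(2). The law of $\mathcal X_\star$ cannot be written as $\prod_{i=1}^{m-k}\psi_i(x_i,\dots,x_{i+k})$ for any scalar functions $\psi_i$.*

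*Proof.* With such a factorisation, the matrix in the preceding proof would have rank one, since no factor involves both $A$ and $B$. ∎

Thus the scalar formula for $r=1$ has no extension to $r\geq 2$, even with interactions between any fixed number of neighbours.

### 4.3. Approximate representations

An exact rank bound leaves open the possibility of accurate approximation with fewer labels. For long samples this fails in a strong sense. We normalise the total variation distance $d_{\mathrm{TV}}$ so that its maximum is one.

**Theorem 4.4.** *Fix $r\ge2$ and $k\ge1$. There are constants $c,K>0$, depending only on $r$ and $k$, with the following property. Let $m\ge r$, and let $\Omega$ consist of $n\ge2m$ equispaced points. Every $(s,k)$-chain $\mathcal Y$ of size $m$ on $\Omega$ with $s<C_r$ satisfies*

$$d_{\mathrm{TV}}(\mathcal X_\star,\mathcal Y)\ge1-Ke^{-cm}.$$

*Proof.* See Appendix A. ∎

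The bound is uniform in $n$, so it covers samples that are very sparse in the ground set. With $C_r$ labels the error can be zero. With $C_r-1$ labels it tends to one.

## 5. Kernels at a finite length-scale

In this section $f:[0,\infty)\to\mathbb R$ is non-zero, continuous and tends to zero at infinity, and $f(|x-y|)$ is positive semi-definite. Its spectral measure then has no atoms. A non-zero trigonometric sum has only countably many real zeros, so every matrix

$$\mathbf L_X=[f(|x_i-x_j|)]_{i,j}$$

is positive definite. The *Hankel rank* of $f$ is the rank $\nu\in\{1,2,\dots,\infty\}$ of $(t,t')\mapsto f(t+t')$ on $[0,\infty)^2$.

### 5.1. A classification

**Theorem 5.1.** *The function $X\mapsto\det\mathbf L_X$ has a gap formula if and only if $\nu<\infty$. In that case, the smallest size of a gap formula is $C_\nu$.*

Size one corresponds to the exponential kernel, in agreement with the theorem of Macchi and Soshnikov. No kernel in this class has minimal size $3$ or $4$, or any size from $6$ to $13$.

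To treat infinite Hankel rank we need the following lemma.

**Lemma 5.2.** *Let $c$ be a real, strictly positive definite kernel on a disjoint union $U_-\sqcup U_+$. Suppose that $(A,B)\mapsto\det c_{A\cup B}$ has finite rank, where $A\subset U_-$, $B\subset U_+$ and $|A|,|B|\le2$. Then $c$ has finite rank on $U_-\times U_+$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 5.1.* Suppose first that a gap formula exists. On $\mathbb R\setminus\{0\}$ consider the kernel

$$c(x,y)=f(|x-y|)-\frac{f(|x|)f(|y|)}{f(0)}.$$

It is strictly positive definite, and $\det c_{A\cup B}=\det\mathbf L_{A\cup\{0\}\cup B}/f(0)$. Lemmas 1.3 and 5.2 show that $f(t+t')$ has finite rank for $t,t'>0$. By continuity, $\nu<\infty$.

Now assume $\nu<\infty$. The shifts act as a continuous semigroup on the $\nu$-dimensional span of the functions $f(\cdot+t)$, $t\ge0$. Such a semigroup is a matrix exponential, so $f$ is an exponential polynomial. Its exponents have negative real parts, because $f$ tends to zero.

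Extend $f$ analytically to $\mathbb R$. Let $F_+$ be the span of its translates, and let $F_-$ be the reflected space. Both have dimension $\nu$. Put

$$h(t)=f(t)-f(-t).$$

The spectra of $D$ on $F_+$ and $F_-$ are disjoint. The projections of $F_-\oplus F_+$ onto its summands are therefore polynomials in $D$. It follows that the translates of $h$ span $\mathcal H=F_-\oplus F_+$. Translation preserves $\omega$ and contracts each of $F_\pm$ to zero in one direction, so both subspaces are Lagrangian.

Apply Lemma 2.1 with a basis $u_b$ of $F_-$, and let the $\phi_a$ be the coordinates of the $F_-$-component. Then $[\phi_a(u_b)]=\mathbf I$. The $F_-$-component of $\xi_t$ is $-f(t-\cdot)$. The Schur complement in Lemma 2.1 thus has entries

$$\mathbf R_{ij}+f(x_j-x_i)=f(|x_i-x_j|).$$

Hence $\det\mathbf L_X=\phi(E_Xv)$. Here $v$ is a Lagrangian vector, and $\phi$ is the pairing with a Lagrangian vector representing $F_+$. Theorem 4.1 with $Y=\{0\}$ and Lemma 1.3 give the lower bound $C_\nu$.

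For the upper bound, let $\beta$ be the trace of $D$ on $F_-$. Then $e^{tD}v=e^{\beta t}v$ and $\phi\circ e^{tD}=e^{\beta t}\phi$. Consequently,

$$\det\mathbf L_X=\phi\Big(\big(e^{-\beta\delta_{m-1}}Ee^{\delta_{m-1}D}\big)\cdots\big(e^{-\beta\delta_1}Ee^{\delta_1D}\big)Ev\Big).\tag{6}$$

Each factor preserves $EW$, which has dimension $C_\nu$ by Lemma 1.4. This is a gap formula of size $C_\nu$. ∎

### 5.2. The simplest kernels of a given smoothness

**Corollary 5.3.** *Assume also that $f$ is analytic at $0$, with smoothness order $r$.*

1. *If $r=\infty$, there is no gap formula for $\det\mathbf L_X$. If $r<\infty$, every gap formula has size at least $C_r$.*
2. *For every finite $r$ and every $\varepsilon>0$, the Matérn kernel with spectral density $(\theta^2+\varepsilon^2)^{-r}$ has a non-negative gap formula of size $C_r$. Its fixed-size L-ensembles are therefore $(C_r,1)$-chains.*

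*Proof.* 1. Suppose $\nu<\infty$. The non-zero function $h$ solves a linear differential equation of order $2\nu$ with constant coefficients. It therefore vanishes at $0$ to order at most $2\nu-1$. Its order of vanishing is $2r-1$, so $r\le\nu$.

2. Normalise the kernel so that $(\varepsilon^2-D^2)^rf(|\cdot|)$ is the Dirac mass at zero. Then $F_\pm=\ker(D\pm\varepsilon)^r$. The jumps of the derivatives of $f(|\cdot|)$ at zero give

$$h^{(j)}(0)=0\quad(j<2r-1),\qquad h^{(2r-1)}(0)=(-1)^r.$$

Put $\mu_j=\varepsilon$ for $j<r$ and $\mu_j=-\varepsilon$ for $j\ge r$. Let $(e_j)$ now denote the basis of $\mathcal H$ dual to the functionals

$$u\mapsto\big[(D-\mu_0)\cdots(D-\mu_{j-1})u\big](0),\qquad0\le j<2r.$$

In this basis $De_j=e_{j-1}+\mu_je_j$, with $e_{-1}=0$. The operator $E$ has the same matrix as in Section 3, and $F_-=\operatorname{span}(e_0,\dots,e_{r-1})$.

The new diagonal part of $D$ multiplies $b_\rho$ by $\varepsilon(\#\mathsf L-\#\mathsf H)$, where the letters are counted in $\rho$. So (5) acquires only a diagonal term. A matrix with non-negative off-diagonal entries has a non-negative exponential. Hence $Ee^{\delta D}b_{\mathsf H\sigma}$ is a non-negative combination of the $b_{\mathsf H\tau}$.

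Take $v=b_{\mathsf L\cdots\mathsf L}$. By (6), it remains to check that $\phi(b_\rho)\ge0$. As $t\to+\infty$,

$$e^{-r\varepsilon t}e^{tD}b_\rho\longrightarrow\phi(b_\rho)\,v,$$

because $r\varepsilon$ is a simple eigenvalue of $D$ on $\Lambda^r\mathcal H$ and all others are smaller. The left side has non-negative coordinates in the basis $(e_J)$, which proves the claim. ∎

## 6. The multivariate case

For $X\subset\mathbb R^d$, let $\mathbf V_{\le r-1}(X)$ be the Vandermonde matrix of the monomials of degree less than $r$. The finitely smooth flat limit of [1, Section 5.3] has weights

$$P_{r,d}(X)=\det\begin{pmatrix}(-1)^r\big[\|x_i-x_j\|^{2r-1}\big]_{i,j}&\mathbf V_{\le r-1}(X)\\-\mathbf V_{\le r-1}(X)^\top&\mathbf 0\end{pmatrix}.$$

The upper-left block is conditionally positive definite [17, Chapter 8]. So $P_{r,d}(X)>0$ whenever $\mathbf V_{\le r-1}(X)$ has full column rank.

**Theorem 6.1.** *Let $d\ge2$ and $r\ge1$. Let $Y\subset\mathbb R^d$ be a finite set such that $\mathbf V_{\le r-1}(Y)$ has full column rank. Let $U_-,U_+$ be disjoint non-empty open sets that do not meet $Y$. Then the function*

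$$(A,B)\mapsto P_{r,d}(A\cup Y\cup B),\qquad A\subset U_-,\quad B\subset U_+,\quad|A|,|B|\le2,$$

*has infinite rank.*

*Proof.* Take the Schur complement of the saddle-point matrix of $Y$. This gives

$$P_{r,d}(Y\cup Z)=P_{r,d}(Y)\det c_Z,$$

where $c(x,y)$ differs from $(-1)^r\|x-y\|^{2r-1}$ by a symmetric kernel of finite rank. All principal minors of $c$ are positive, so $c$ is strictly positive definite.

Suppose the rank in the statement is finite. By Lemma 5.2, the functions $\|\cdot-y\|^{2r-1}$, $y\in U_+$, span a finite-dimensional space on $U_-$. Their derivatives in $y$ lie in the same space. Hence all the partial derivatives of $\|z\|^{2r-1}$ span a finite-dimensional space on some ball.

A derivative of order $j$ is homogeneous of degree $2r-1-j$. Non-zero homogeneous functions of different degrees are linearly independent on the ball, being eigenfunctions of the Euler operator. So all derivatives of high order vanish, and $\|z\|^{2r-1}$ is a polynomial there. This makes $(z_1^2+\dots+z_d^2)^{2r-1}$ a square in $\mathbb R[z]$. That is impossible, since the sum of squares is irreducible over $\mathbb R$ for $d\ge2$. ∎

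For instance, sort the points by their first coordinate, and place $Y$ in a slab separating $U_-$ from $U_+$. The theorem shows that $P_{r,d}$ is not given by a product of matrices of bounded size, each depending on a bounded number of consecutive points.

## 7. To conclude

The product of gaps found in [1] is the first member of a family of formulas, of sizes $1,2,5,14,\dots$ These sizes are optimal. They cannot be lowered by allowing negative entries or longer interactions, nor, for long samples on equispaced ground sets, by accepting a constant error in total variation. The family has no counterpart in higher dimension.

Three questions remain. The constants in Theorem 4.4 come from compactness, so we do not know how large $m$ must be, as a function of $r$, for the approximation bound to take effect. We have not tried to optimise the threshold $m\ge4r+k$ in Theorem 4.2. Finally, we have proved non-negativity only for flat limits and Matérn kernels. For other kernels of finite Hankel rank, a non-negative formula might need more than $C_\nu$ labels, or might not exist.

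## Appendix A. Proof of Theorem 4.4

By enlarging $K$, we may assume $m\ge4r$. Put $q=\lfloor n/(2m)\rfloor$. By Theorem 3.2, $P_r$ is translation invariant and homogeneous on sets of a given size. We may therefore take

$$\Omega=\{1/q,2/q,\dots,n/q\},\qquad2m\le n/q<4m.$$

For $\alpha>0$, define a law on all subsets of $\Omega$ by

$$\pi_\alpha(X)\propto(\alpha/q)^{|X|}P_r(X).$$

Conditioning on $|X|=m$ gives $\mathcal X_\star$. We first choose $\alpha$ so that this conditioning is inexpensive. We then separate $\pi_\alpha$ from the law of $\mathcal Y$, one window at a time.

**Step 1: choosing $\alpha$ in a fixed compact interval.** Let $\lambda_1\le\dots\le\lambda_{n-r}$ be the eigenvalues of the form $c^\top\mathbf G_\Omega c/q$ on $\{c:\mathbf V_\Omega^\top c=0\}$. By the mixture representation in [1, Section 2.6], the size under $\pi_\alpha$ is $r$ plus a sum of independent Bernoulli variables with means $\alpha\lambda_i/(1+\alpha\lambda_i)$. Write $M(\alpha)$ for the mean size.

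Consider the vectors $c$ with $\mathbf V_\Omega^\top c=0$ that take a constant value $a_j$ on each cell $(j-1,j]$, $1\le j\le2m$, and vanish elsewhere. They form a space of dimension at least $2m-r$. For $|\theta|\le\pi$,

$$\Big|\sum_{x\in\Omega}c_xe^{\mathrm i\theta x}\Big|=\Big|\sum_ja_je^{\mathrm i\theta j}\Big|\,\left|\frac{\sin(\theta/2)}{\sin(\theta/(2q))}\right|\ge\frac{2q}\pi\Big|\sum_ja_je^{\mathrm i\theta j}\Big|.$$

Since $\|c\|^2=q\|a\|^2$, identity (2) gives $c^\top\mathbf G_\Omega c/q\ge4\pi^{-2r-2}\|c\|^2$. So at least $2m-r$ eigenvalues are at least $4\pi^{-2r-2}$. With $\alpha_1=\pi^{2r+2}/4$, we get

$$M(\alpha_1)\ge r+\frac{2m-r}2\ge m.$$

For a bound in the other direction, put $b=16r$. Split $\Omega$ into $N\le m/(4r)+1$ groups of at most $bq$ consecutive points. Let $F$ be the space of vectors orthogonal, on each group, to the polynomials of degree less than $r$. Then $n-\dim F\le rN$.

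The block of $\mathbf G_\Omega/q$ belonging to one group has trace zero and operator norm at most $b^{2r}$. Compressing it to a subspace of codimension at most $r$ leaves a trace of at most $rb^{2r}$. By eigenvalue interlacing,

$$\lambda_1+\dots+\lambda_{\dim F}\le rNb^{2r}.$$

With $\alpha_0=b^{-2r}$, it follows that

$$M(\alpha_0)\le rN+\alpha_0rNb^{2r}=2rN\le m.$$

Choose $\alpha\in[\alpha_0,\alpha_1]$ with $M(\alpha)=m$. If the mean of a sum of independent Bernoulli variables is an integer, it is a most likely value (Darroch [6]). By Markov's inequality, the size is less than $2m$ with probability at least $1/2$. Therefore $\pi_\alpha(|X|=m)\ge1/(4m)$, and

$$\mathbf P(\mathcal X_\star=X)\le4m\,\pi_\alpha(X)\qquad\text{for all }X.\tag{7}$$

**Step 2: separation in one window.** Put $\ell=2\ell_r+k$. Consider the windows $(2\ell j,2\ell(j+1)]$ for $0\le j<\lfloor m/\ell\rfloor$. Fix one of them, and translate it to $(0,2\ell]$.

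Fix a configuration $X_-$ to its left that has positive probability under both $\pi_\alpha$ and $\mathcal Y$. Let $p$ and $p'$ be the respective conditional laws of the configuration in the window.

Use Proposition 2.2 and sum over all configurations to the right of the window. This gives

$$p(X)=\frac{(\alpha/q)^{|X|}\langle w',E_Xw\rangle}{Z}.$$

Here $w$ is a multiple of $E_{X_-}v$. The vector $w'$ is a multiple of the image of $v'$ under the operators $I-(\alpha/q)E_t$ with $t\in\Omega$, $t>2\ell$, taken from the largest $t$ to the smallest. Both vectors are non-zero, and so they are Lagrangian by Section 2.

Fix a Euclidean norm on $W$. Normalise $w,w'$ to have unit length, with signs such that $Z>0$. The window contains $2\ell q$ points, so

$$Z\le\mathrm{const}\cdot\exp\Big(2\ell\alpha_1\max_{0\le t\le2\ell}\|E_t\|\Big)=:Z_0.$$

The constant $Z_0$ depends only on $r$ and $k$.

Now take $\mathbf t=(t_1,\dots,t_\ell)$ with $t_i\in[2i-1,2i]$. Let $\Omega_-$ consist of its first $\ell_r$ points, $Y$ of the next $k$, and $\Omega_+$ of the last $\ell_r$. By Theorem 4.1, the matrix

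$$\big[\langle w',E_{A\cup Y\cup B}\,w\rangle\big]_{A,B},$$

indexed by the $2r$-subsets of $\Omega_\pm$, has rank $C_r$. It depends continuously on $(\mathbf t,w,w')$, which ranges over a compact set. Its entrywise $\ell^1$-distance from the closed set of matrices of smaller rank is therefore at least some $\eta=\eta(r,k)>0$.

Suppose each $t_i$ is a grid point of $(2i-1,2i]$. Apply Lemma 1.3 with $z=2\ell$ and with $X_-\cup A$ in place of $A$. It shows that $[p'(A\cup Y\cup B)]_{A,B}$ has rank at most $s<C_r$. Hence

$$\sum_{A,B}\big|p(A\cup Y\cup B)-p'(A\cup Y\cup B)\big|\ge\frac{\eta\,(\alpha_0/q)^{4r+k}}{Z_0}.$$

Sum this inequality over the $q^\ell$ choices of grid points. A given set of $4r+k$ points occurs at most $q^{\ell-4r-k}$ times. The powers of $q$ cancel, leaving

$$\|p-p'\|_1\ge\eta\,\alpha_0^{4r+k}/Z_0.$$

By Cauchy–Schwarz, $\big(\sum_X\sqrt{p(X)p'(X)}\big)^2\le1-\|p-p'\|_1^2/4$. There is thus a constant $\gamma=\gamma(r,k)<1$ such that

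$$\sum_X\sqrt{p(X)p'(X)}\le\gamma.\tag{8}$$

**Step 3: combining the windows.** Factor both laws into conditional laws, window by window. Sum first over the points beyond the last window, which contributes at most one. Then sum over the windows from right to left, using (8) each time. This gives

$$\sum_X\sqrt{\pi_\alpha(X)\,\mathbf P(\mathcal Y=X)}\le\gamma^{\lfloor m/\ell\rfloor}.$$

Together with (7), we obtain

$$1-d_{\mathrm{TV}}(\mathcal X_\star,\mathcal Y)=\sum_X\min\{\mathbf P(\mathcal X_\star=X),\mathbf P(\mathcal Y=X)\}\le2\sqrt m\,\gamma^{\lfloor m/\ell\rfloor}.$$

This is at most $Ke^{-cm}$ for suitable $c$ and $K$. ∎

## Appendix B. Proof of Lemma 5.2

All functions below have arguments $(a,b)\in U_-\times U_+$. Sums and pointwise products of functions of finite rank have finite rank. Changing finitely many rows or columns also preserves this property.

Fix $a'\in U_-$ and $b'\in U_+$. For $J\subset\{a',b'\}$, put

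$$g_J(x,y)=c_{x,J}\,c_J^{-1}c_{J,y},\qquad c^J=c-g_J,$$

with $g_\varnothing=0$. For $a\ne a'$ and $b\ne b'$,

$$\frac{\det c_{J\cup\{a,b\}}}{\det c_J}=c^J(a,a)\,c^J(b,b)-c^J(a,b)^2.$$

By hypothesis, the pointwise square $(c-g_J)^2$ therefore has finite rank. In particular $c^2$ does. Since $g_J$ has finite rank, so does the pointwise product $c\,g_J$.

Taking $J=\{a'\}$ and $J=\{b'\}$ shows that

$$c_{ab}\,c_{aa'}\,c_{a'b}\qquad\text{and}\qquad c_{ab}\,c_{ab'}\,c_{b'b}\tag{9}$$

have finite rank. For $J=\{a',b'\}$, we have

$$(\det c_J)\,g_J(a,b)=c_{b'b'}c_{aa'}c_{a'b}+c_{a'a'}c_{ab'}c_{b'b}-c_{a'b'}\big(c_{aa'}c_{b'b}+c_{ab'}c_{a'b}\big).$$

Suppose $c_{a'b'}\ne0$. Using (9), we deduce that

$$c_{ab}\big(c_{aa'}c_{b'b}+c_{ab'}c_{a'b}\big)\tag{10}$$

has finite rank.

Restrict to the rectangle

$$Q(a',b')=\{a:c_{ab'}\ne0\}\times\{b:c_{a'b}\ne0\}.$$

Multiplying the first function in (9) by $c_{b'b}/c_{a'b}$ shows that the first term of (10) has finite rank there. So the second term has finite rank as well. Dividing it by $c_{ab'}c_{a'b}$ shows that $c$ has finite rank on $Q(a',b')$.

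We now prove that $c$ has finite rank on every rectangle $I_-\times I_+$, by induction on the rank of $c^2$ on that rectangle. If this rank is zero, then $c=0$ there. Otherwise, choose $(a',b')\in I_-\times I_+$ with $c_{a'b'}\ne0$. Put

$$I_-^0=\{a\in I_-:c_{ab'}=0\},\qquad I_+^0=\{b\in I_+:c_{a'b}=0\}.$$

The rank of $c^2$ is strictly smaller on $I_-^0\times I_+$, because row $a'$ is not in the span of these rows. The same holds on $I_-\times I_+^0$. By induction, $c$ has finite rank on both rectangles. The remainder of $I_-\times I_+$ is a rectangle contained in $Q(a',b')$. Hence $c$ has finite rank on $I_-\times I_+$. Taking $I_\pm=U_\pm$ finishes the proof. ∎
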